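# Gathering Context on a Budget via Padded Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that questions users before acting must learn both what to do and what to ask. The existing regret theorem for entropy search assumes that its questions improve at a prescribed rate, and its leading term is incorrect. We remove the assumption and give bounds that are optimal up to constants. Suppose that $d$ well-chosen questions out of $K$ suffice and that the agent may ask $B$. Put $M=\binom Kd/\binom Bd$. With $A$ actions, prior entropy $H$, and at least $A$ possible answers per question, the optimal Bayesian regret over $T$ users has order $\sqrt{M(A/\log A)TH}$. For yes/no questions with $B\le 2d$ and $A\le K-B+1$, it has order $\sqrt{MTH}$, with no dependence on $A$. When single questions are informative, one extra random question gives greedy entropy search a regret bound that is polynomial in all parameters.

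## 1 Introduction

An assistant can put only a few questions to each user, and it learns little about questions that it never asks. Anonymous [2025] model this situation as a Bayesian contextual bandit with one correct action per user, and choose questions by minimizing entropy. Their main result is their Theorem 3.7, whose exact case is their Theorem 3.6. It states that

$$R_T\le\sqrt{2TH}+O(T^{1-\alpha/2}),$$

provided that the entropy gap left by the questions decays as $t^{-\alpha}$. This hypothesis presupposes that the agent learns what to ask. The bound also fails as stated, even when the gap is zero (Section 2).

We therefore ask: *How much regret does it cost to learn which questions matter?* Our agent plans its questions under a posterior sample and spends the rest of its budget at random. Our contributions are as follows.

- We prove a regret bound with no decay assumption (Theorem 3.5) and a lower bound for all agents (Theorem 3.7). When answers take at least $A$ values, they match up to a universal constant for all $d\le B\le K$.
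- We show that short answers can remove the dependence on the number of actions (Theorem 3.6). This is impossible with fully observed contexts.
- We prove the assumed decay, in summed form, for greedy search with random padding. This requires informative single questions, and either two actions or revealed labels (Theorem 3.9). With general bandit feedback we obtain $T^{2/3}$ regret with polynomial constants, and show that this exponent is optimal (Proposition 3.10).

## 2 Background

A model $\theta^*$ is drawn from a known countable prior with entropy $H\in(0,\infty)$. Logarithms are natural. Given $\theta^*$, the users $(Z_t,X_t,Y_t)$ are i.i.d. with law $P_{\theta^*}$, where:

- $Z_t$ is a discrete initial query, including any features volunteered by the user;
- $X_t\in\mathcal X^K$ holds the hidden features, with $|\mathcal X|=L\ge2$;
- $Y_t\in\mathcal A$ is the unique correct action, with $|\mathcal A|=A\ge2$.

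The agent sees $Z_t$ and adaptively asks for at most $B\le K$ coordinates of $X_t$. It then plays $A_t$ and observes $\mathbf 1\{Y_t=A_t\}$. Regret is measured against the full context:

$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_aP_{\theta^*}(a\mid Z_t,X_t)-P_{\theta^*}(A_t\mid Z_t,X_t).$$

Let $\mathcal F_t$ contain everything known before the first question to user $t$, including $Z_t$, and let $q_t$ be the posterior. Within a round we condition on $\mathcal F_t$. We write $\mathbb E_\theta$ for the average over $\theta\sim q_t$, and $\bar P=\mathbb E_\theta P_\theta$ for the predictive law.

A *transcript* $o=(Q,x_Q)$ is a set of questions with their answers. Put

$$P_\theta(o)=P_\theta(X_Q=x_Q),\qquad r_\theta(a\mid o)=P_\theta(Y=a\mid X_Q=x_Q),\qquad p_\theta(o,a)=P_\theta(o)r_\theta(a\mid o).$$

Bars denote the same quantities under $\bar P$.

A *rule* $\pi$ is a randomized adaptive questioning procedure. Its probability of ending with the set $Q$ on context $x$ depends only on $x_Q$, and we denote it by $\pi(o)$. Under any law $P$, the transcript $o$ therefore occurs with probability $\pi(o)P(o)$. The *entropy gap* of the rule is

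$$\epsilon(\theta,\pi)=\sum_o\pi(o)P_\theta(o)\,\mathbb I_\theta(Y;X\mid o).$$

Two examples show what must change in the analysis of Anonymous [2025].

**The leading term.** Let $\theta^*$ be uniform on $\mathcal A$, let $Y_t=\theta^*$, and let all features be constant. Every gap is zero. Any agent is correct in round $t$ with probability at most $t/A$, so $R_A\ge(A-1)/2$. For $A=32$ this exceeds $\sqrt{2A\log A}$. The error is in the proof of their Lemma 3.5, which applies $\log(1+q(e^u-1))\le q(u+u^2/2)$ at positive $u$. That inequality holds for $u\le0$ but can fail for $u>0$.

**Predictive entropy.** Let $\theta^*$ and the single feature $X$ be independent fair bits, with $Y=X\oplus\theta^*$. Observing $X$ does not lower the predictive entropy of $Y$, so the smallest entropy-minimizing set is empty. An agent using that set never changes its posterior and has regret $T/2$.

## 3 Padded Entropy Search Algorithm

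We define the algorithm first, then relate entropy to reward, and then state the regret bounds. Proofs are in Appendix 6.

**Definition 3.1 (Padded entropy search).** Fix $1\le d\le B$. In each round, assign to every $\theta$ an $\mathcal F_t$-measurable *plan*, meaning a decision tree that asks exactly $d$ distinct questions. The agent then:

1. draws $\theta_t\sim q_t$ and runs its plan;
2. asks $B-d$ of the remaining questions, chosen uniformly at random;
3. plays $a_{\theta_t}(o)$, where $a_\theta(o)\in\arg\max_a r_\theta(a\mid o)$;
4. updates its posterior on all observations.

Write $\pi_\theta$ for the padded rule of $\theta$, and put $\epsilon_t=\mathbb E\,\epsilon(\theta_t,\pi_{\theta_t})$. Plans may come from exact, greedy or approximate entropy minimization under $\theta$.

The gap $\epsilon_t$ is a planning error in a model that the agent knows, so reducing it requires no learning. Call an instance *$d$-sufficient* if every model has, for every initial query, a plan with zero gap. Exact planning then gives $\epsilon_t=0$ from the first round.

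The cost of learning is governed by the *spread* of a family of rules,

$$\max_x\sum_Q\sup_\theta\pi_\theta(Q,x_Q).$$

**Lemma 3.2 (Spread).** *A family consisting of a single rule has spread $1$. Padded plans have spread at most $M=\binom Kd/\binom Bd$.*

### 3.1 Optimality of Entropy Search

The following standard consequence of Pinsker's inequality plays the role of Lemma 3.3 of Anonymous [2025].

**Lemma 3.3 (Entropy Controls Reward).** *For discrete $U,W,Y$,*

$$\mathbb E\max_aP(Y=a\mid U,W)-\mathbb E\max_aP(Y=a\mid U)\le\sqrt{\mathbb I(Y;W\mid U)/2}.$$

The constant is sharp. Take $B<K$, and let $Y$ equal the parity of $K$ fair bits with probability $1/2+\beta$. Every agent loses $\beta$ per round, while the gap is $(2+o(1))\beta^2$ as $\beta\to0$.

### 3.2 Convergence Analysis

Let $I_t$ be the mutual information between $\theta^*$ and the round's transcript, action and feedback, at the realized $\mathcal F_t$. Define

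$$w_\theta(o,a)=\pi_\theta(o)\mathbf 1\{a=a_\theta(o)\},\qquad \mathcal L_t=\mathbb E_\theta\sum_{o,a}w_\theta(o,a)\big(p_\theta(o,a)-\bar p(o,a)\big).$$

Thus $\mathcal L_t$ is the expected shortfall against an agent that knows $\theta^*$ and runs $\pi_{\theta^*}$. Let $\Gamma_A=(A-2)/\log(A-1)$, with $\Gamma_2=1$.

**Lemma 3.4 (Information Ratio).** *Posterior sampling over any family of rules with spread at most $\sigma$ satisfies $\mathcal L_t\le\sqrt{\sigma(2+\Gamma_A)I_t}$.*

**Theorem 3.5 (Regret).** *On every instance, padded entropy search satisfies*

$$R_T\le\sqrt{M(2+\Gamma_A)TH}+\sum_{t=1}^T\sqrt{\epsilon_t/2}.$$

*For any other families of rules with spread at most $\sigma$, the same bound holds with $\sigma$ in place of $M$.*

In Anonymous [2025], the questions do not depend on the sampled model, so $\sigma=1$. Under their decay hypothesis with $0<\alpha<2$, we obtain the corrected bound $\sqrt{(2+\Gamma_A)TH}+O(T^{1-\alpha/2})$. Without that hypothesis, exact planning on a $d$-sufficient instance gives $R_T\le\sqrt{M(2+\Gamma_A)TH}$.

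Short answers allow a better bound. An action that is unexpectedly good after $d$ yes/no answers is still conspicuous when one answer is withheld. It can therefore be found by searching over smaller sets of questions.

**Theorem 3.6 (Regret with Short Answers).** *Fix $1\le j\le d$ and put $\mu=\binom Bj/\binom dj$. Modify the algorithm so that, with probability $\eta$, it instead asks $B-j$ uniformly chosen questions and plays a uniform action. For a suitable $\eta$,*

$$R_T\le2\sqrt{\mu MTH}\left(\sqrt{\frac{L^j}{\log(2\mu L^j)}}+\sqrt{\frac{A}{\binom{K-B+j}{j}}}\right)+\sum_{t=1}^T\sqrt{\epsilon_t/2},$$

*where $\epsilon_t$ is the gap of the unmodified padded rule.*

Let $\mathcal R_T(h)$ be the supremum, over $d$-sufficient instances with $H\le h$, of the least regret attainable with budget $B$. Put $n=\min\{A,L\}$.

**Theorem 3.7 (Lower Bound).** *There is a universal $c_0>0$ such that, for all $1\le d\le B\le K$, all $A,L\ge2$, and all $h\ge\log(2KAT)$,*

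$$\mathcal R_T(h)\ge c_0\min\left\{T,\sqrt{M\frac{n}{\log n}Th}\right\}.$$

*If $A\ge3$, this also holds for every fixed $h\ge\log4$ once $T$ is large enough.*

**Corollary 3.8 (Minimax Regret).** *In the range of Theorem 3.7,*

$$\mathcal R_T(h)=\Theta\left(\min\left\{T,\sqrt{\frac{\binom Kd}{\binom Bd}\,\frac{n}{\log n}\,Th}\right\}\right)$$

*in each of the following cases:*

1. *$A\le L$;*
2. *$B\le2d$ and $A\le K-B+1$;*
3. *$L=2$, $B\le2d$, and $A\le\binom{K-B+j}{j}$ for some $1\le j\le d$.*

*The constants are universal in the first two cases and depend only on $j$ in the third.*

The factor $M$ is therefore unavoidable, and it can be exponential in $d$. It disappears when single questions make progress. Suppose that, for some $\kappa\ge1$, every model satisfies

$$\mathbb I_\theta(Y;X\mid o)\le\kappa\max_i\mathbb I_\theta(Y;X_i\mid o)\tag{1}$$

for all initial queries and transcripts of positive probability. This is an entropy version of sufficient impurity decrease [Chi et al., 2022]. The predictive law $\bar P$ need not satisfy it.

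Consider the greedy rule of Anonymous [2025], which asks a question maximizing $\mathbb I_{\bar P}(Y;X_i\mid o)$. Run it for $d$ steps and pad with $B-d$ random questions. Then play $\arg\max_a\bar r(a\mid o)$, replacing it by a uniform action with probability $\eta$. Let $\epsilon_t$ be the expected gap of this rule under $\theta^*$.

**Theorem 3.9 (Regret of Greedy Entropy Search).** *Assume (1) and $3\kappa\log(AT)\le d<B$. Put*

$$C=\frac{\kappa K}{B-d}\big(4+\log(4\kappa AT)\big).$$

*If $A=2$, or if $Y_t$ is revealed after each round, then $\eta=0$ gives*

$$\sum_{t=1}^T\epsilon_t\le2+CH,\qquad R_T\le\sqrt T+\sqrt{CTH}.$$

*With bandit feedback and any $A$, a suitable $\eta$ gives $R_T\le\sqrt T+2(CAH)^{1/3}T^{2/3}$.*

The first inequality is the summed form of the assumed decay with $\alpha=1$. It fails without padding: add constant features to the second example of Section 2 and break ties in their favor. The exponent $2/3$ cannot be lowered while keeping polynomial constants.

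**Proposition 3.10 (Cost of Bandit Feedback).** *For every $T\ge2$ there are a budget and an instance meeting the hypotheses of Theorem 3.9, with $A=4$ and with $\kappa,K,H$ polylogarithmic in $T$, for which every agent has $R_T\ge T^{2/3}/50$.*

## 4 Conclusion, Limitations, and Future Work

In the regimes of Corollary 3.8, learning what to ask costs a factor $\sqrt M$, and the number of actions matters only up to the number of possible answers. Under condition (1), a single random question makes the cost polynomial.

Our results are statistical. They assume exact posteriors, and we report no language-model experiments. The instances in Theorem 3.7 use long initial queries, so restricted queries may permit smaller regret. The exact rate for $L<A$ outside Corollary 3.8 remains open.

## 5 Notation

| Symbol | Meaning |
|---|---|
| $K,B,d$ | Numbers of available, permitted and planned questions |
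| $A,L$ | Numbers of actions and of answers per question |
| $M$ | $\binom Kd/\binom Bd$ |
| $\bar\pi,\bar w$ | $\mathbb E_\theta\pi_\theta$ and $\mathbb E_\theta w_\theta$ |
| $\mathrm{kl}$ | Bernoulli relative entropy |
| $D(y\Vert v)$ | $y\log(y/v)-y+v$, which is nonnegative |
| $\ell(u,v)$ | Logarithmic mean, $(u-v)/\log(u/v)=\int_0^1u^sv^{1-s}\,ds$ |

## 6 Theoretical Results

### 6.1 Preliminaries

Sums omit outcomes of zero predictive probability. The chain rule gives $\sum_t\mathbb EI_t\le H$.

The integral formula shows that $\ell$ is concave and homogeneous of degree one, hence superadditive. We use the inequality of Ordentlich and Weinberger [2005]: for $r\in[0,1]$ and $v\in(0,1)$,

$$(r-v)^2\le\ell(v,1-v)\,\mathrm{kl}(r\|v).\tag{2}$$

For $0\le y\le u$ and $0<v\le u$, we also have

$$(y-v)^2\le2\ell(u,v)D(y\|v).\tag{3}$$

Indeed, Taylor's formula and Chebyshev's integral inequality give

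$$\frac{D(y\|v)}{(y-v)^2}=\int_0^1\frac{(1-s)\,ds}{v+s(y-v)}\ge\int_0^1\frac{(1-s)\,ds}{v+s(u-v)}\ge\frac1{2\ell(u,v)}.$$

Finally, suppose that $0\le w_\theta(\omega)\le c(\omega)$ and $f_\theta(\omega)^2\le v(\omega)J_\theta(\omega)$, with $v,J_\theta\ge0$. Since $\mathbb E_\theta w_\theta^2\le c\bar w$, Cauchy–Schwarz gives

$$\mathbb E_\theta\sum_\omega w_\theta f_\theta\le\Big(\sum_\omega cv\Big)^{1/2}\Big(\mathbb E_\theta\sum_\omega\bar wJ_\theta\Big)^{1/2}.\tag{4}$$

**Proof of Lemma 3.2.** For a single rule, the probabilities of the final sets sum to one. A padded plan gives each $B$-set probability either $0$ or $1/\binom{K-d}{B-d}$. Its spread is thus at most $\binom KB/\binom{K-d}{B-d}=M$. ∎

**Proof of Lemma 3.3.** The difference of the two maxima is at most the total variation distance between the two conditional laws. Apply Pinsker's and Jensen's inequalities. ∎

### 6.2 Regret of Padded Entropy Search

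**Proof of Lemma 3.4.** Given $\mathcal F_t$, the sample $\theta_t$ is independent of $\theta^*$ and of the user. Under $\theta$, the pair $(o,a)$ therefore has probability $\bar w(o,a)P_\theta(o)$. Hence $I_t=I^X+I^Y$, where

$$I^X=\mathbb E_\theta\sum_o\bar\pi(o)D\big(P_\theta(o)\|\bar P(o)\big),\qquad I^Y=\mathbb E_\theta\sum_{o,a}\bar w(o,a)P_\theta(o)\,\mathrm{kl}(r_\theta\|\bar r).$$

Let $c(o)=\sup_\theta\pi_\theta(o)$. Averaging the definition of spread over $x\sim\bar P$ gives $\sum_oc(o)\bar P(o)\le\sigma$.

Put $m_\theta(o)=\min\{P_\theta(o),\bar P(o)\}$. Then

$$p_\theta-\bar p\le(P_\theta-\bar P)_++m_\theta(r_\theta-\bar r).$$

For the first term, both $\pi_\theta P_\theta$ and $\pi_\theta\bar P$ are probability distributions on transcripts. Therefore

$$\sum_o\pi_\theta(P_\theta-\bar P)_+=\sum_o\pi_\theta(\bar P-P_\theta)_+.$$

Inequality (3) with $u=v$ gives $(\bar P-P_\theta)_+^2\le2\bar P\,D(P_\theta\|\bar P)$. By (4) with weights $\pi_\theta$, this term contributes at most $\sqrt{2\sigma I^X}$ to $\mathcal L_t$.

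For the second term, (2) and $m_\theta^2\le\bar PP_\theta$ give

$$m_\theta^2(r_\theta-\bar r)^2\le\bar P\,\ell(\bar r,1-\bar r)\cdot P_\theta\,\mathrm{kl}(r_\theta\|\bar r).$$

Superadditivity gives $\sum_a\ell(\bar r,1-\bar r)\le\ell(1,A-1)=\Gamma_A$. By (4), this term contributes at most $\sqrt{\sigma\Gamma_AI^Y}$. Cauchy–Schwarz combines the two contributions into the stated bound. ∎

**Proof of Theorem 3.5.** The agent's expected reward is $\sum_{o,a}\bar w\bar p$. By Lemma 3.3, the full-context reward under $\theta$ is at most $\sum_{o,a}w_\theta p_\theta+\sqrt{\epsilon(\theta,\pi_\theta)/2}$. Jensen's inequality then gives

$$\mathbb E\Delta_t\le\mathbb E\mathcal L_t+\sqrt{\epsilon_t/2}.\tag{5}$$

Sum over $t$, and use Lemma 3.4, Cauchy–Schwarz and $\sum_t\mathbb EI_t\le H$. ∎

### 6.3 Regret with Short Answers

**Proof of Theorem 3.6.** The transcript's size identifies the type of round. Thus $I_t=(1-\eta)I'+\eta I''$, where $I'$ and $I''$ are the information gains of ordinary and exploratory rounds. Expand each as a sum of nonnegative $D$ terms, and keep only the outcomes in which the action is correct:

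$$I'\ge\mathbb E_\theta\sum_{o,a}\bar w\,D(p_\theta\|\bar p),\qquad I''\ge\frac{\mathbb E_\theta\sum_{o',a}D\big(p_\theta(o',a)\|\bar p(o',a)\big)}{A\binom K{B-j}}.\tag{6}$$

Here $o$ has size $B$ and $o'$ has size $B-j$.

Let $c=1/\binom{K-d}{B-d}$, and write $o^{-F}$ for $o=(Q,x_Q)$ with the questions in $F$ deleted. Define the cap

$$u(o,a)=\frac2{\binom dj}\sum_{F\subseteq Q,\ |F|=j}\bar p(o^{-F},a)\ \ge\ \bar p(o,a),$$

and split

$$p_\theta-\bar p=\big(\min\{p_\theta,u\}-\bar p\big)+(p_\theta-u)_+.$$

*Below the cap.* By (3) and the monotonicity of $D(\cdot\|\bar p)$ above $\bar p$, the square of the first term is at most $2\ell(u,\bar p)D(p_\theta\|\bar p)$. For each $Q$, summing over $(x_Q,a)$ gives $\sum u=2\mu L^j$ and $\sum\bar p=1$. Hence

$$\sum_{o,a}2c\,\ell(u,\bar p)\le2M\ell(2\mu L^j,1)\le\Lambda_1:=\frac{4M\mu L^j}{\log(2\mu L^j)}.$$

By (4) and (6), the first term contributes at most $\sqrt{\Lambda_1I'}$ to $\mathcal L_t$.

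*Above the cap.* Fix $\theta$. When $\pi_\theta(o)>0$, let $S(o)\subseteq Q$ be the $d$ questions asked by its plan. Restrict the sum defining $u$ to $F\subseteq S(o)$ and use convexity of the positive part:

$$\sum_{o,a}w_\theta(p_\theta-u)_+\le\frac c{\binom dj}\sum_a\ \sum_{o:\pi_\theta(o)>0}\ \sum_{F\subseteq S(o),\,|F|=j}\big(p_\theta(o,a)-2\bar p(o^{-F},a)\big)_+.$$

Group the terms by $o'=o^{-F}$. The transcripts in one group describe disjoint events. Indeed, if $x$ is consistent with such an $o$, then $F$ consists exactly of the plan's questions on $x$ that are absent from $o'$. So $x$ and $o'$ determine $o$.

The values $p_\theta(o,a)$ in a group therefore sum to at most $p_\theta(o',a)$. For nonnegative numbers, $\sum_i(y_i-b)_+\le(\sum_iy_i-b)_+$. Also $(y-2v)_+\le D(y\|v)$, because $D(y\|v)-y+2v$ has minimum $(3-e)v$ over $y$. Each group thus contributes at most $D(p_\theta(o',a)\|\bar p(o',a))$.

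By (6), the second term contributes at most $\Lambda_2I''$ to $\mathcal L_t$, where

$$\Lambda_2=\frac{cA\binom K{B-j}}{\binom dj}=\frac{M\mu A}{\binom{K-B+j}j}.$$

*Summing.* An exploratory round costs at most one. Applying (5) to ordinary rounds gives

$$\mathbb E\Delta_t\le\eta+\mathbb E\sqrt{\Lambda_1I_t}+\Lambda_2\mathbb EI_t/\eta+\sqrt{\epsilon_t/2}.$$

With $\eta=\sqrt{\Lambda_2H/T}$, the first three terms sum over $t$ to at most $\sqrt{\Lambda_1TH}+2\sqrt{\Lambda_2TH}$, as required. If this value of $\eta$ exceeds one, the claim follows from $R_T\le T$. ∎

### 6.4 Lower Bound

**Proof of Theorem 3.7.** In both ranges $h\ge\log4$. Set

$$N=\lceil e^h(2KAT)^{24}\rceil,\qquad\lambda=\log N>32,\qquad\rho=\frac h{2\lambda}\le\frac12.$$

Give model $0$ prior mass $1-\rho$, and give each of the models $1,\dots,N$ mass $\rho/N$. Then $H\le\log2+\rho\lambda\le h$.

*The instance.* We choose $\delta,\beta\in(0,1]$ at the end. Define distributions $\nu_b$ on actions, for $b\in\mathbb Z_k$, as follows.

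- If $A\ge3$, let $k=\min\{A-1,L\}$ and use the actions $\mathbb Z_k\cup\{\star\}$. Put $\nu_b(\star)=2/5$ and $\nu_b(a)=\frac1{10k}+\frac12\mathbf 1\{a=b\}$ for $a\in\mathbb Z_k$. Any other actions have probability zero.
- If $A=2$, let $k=2$, $\delta=1$, and $\nu_b(b)=(1+\beta)/2$.

Let $\nu=k^{-1}\sum_b\nu_b$. Under every model, $X$ is uniform on $\mathbb Z_k^K$. The query $Z=(Z^1,\dots,Z^N)$ is independent of $X$ and has i.i.d. entries. Each entry is blank with probability $1-\delta$. Otherwise it is a uniform pair $(S,s)$ consisting of a $d$-set and a shift in $\mathbb Z_k$.

Under model $i\ge1$ with $Z^i=(S,s)$, draw $Y\sim\nu_b$, where $b=s+\sum_{l\in S}X_l$. In all other cases draw $Y\sim\nu$.

This instance is $d$-sufficient. Under each model $i\ge1$, the expected full-context reward is at least $\max_a\nu(a)+g$. Here $g=\delta/10$ if $A\ge3$, and $g=\beta/2$ if $A=2$.

For $\omega=(o,a)$, let $r(z,\omega)$ be the success probability under model $i$ when $Z^i=z$. It equals $\nu(a)$ unless $z=(S,s)$ with $S\subseteq Q$. For a fixed $Q$ with $|Q|\le B$, that event has probability at most $\delta/M$. Averaging over the shift gives

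$$\mathbb E_zr(z,\omega)=\nu(a),\qquad\mathbb E_z\mathrm{kl}\big(r(z,\omega)\|\nu(a)\big)\le\gamma\mathbf 1\{a\in\mathbb Z_k\}.\tag{7}$$

For $A=2$ we may take $\gamma=\beta^2/M$. For $A\ge3$ we may take $\gamma=\delta\log(ek)/(kM)$, because the feedback depends on $b$ only through $\mathbf 1\{b=a\}$, whose entropy is at most $\log(ek)/k$. In both cases $\gamma\le1$.

*Stopping the likelihood ratios.* Fix an agent. Let $W_{t,i}$ be the likelihood ratio of its history through round $t$, under model $i$ relative to model $0$. Only the feedback bits contribute to this ratio. Define

$$\tau_i=\inf\{t:W_{t,i}>\sqrt N\},\qquad u_{t,i}=\frac{W_{t-1,i}\mathbf 1\{\tau_i\ge t\}}N,\qquad p=\frac1N\sum_i\mathbb P_i(\tau_i\le T).$$

Let $\omega_t$ be the transcript and action of round $t$. The law of $(Z_t,\omega_t)$ given earlier rounds is the same under all models. So for bounded $f$,

$$\frac1N\sum_i\mathbb E_i\big[\mathbf 1\{\tau_i\ge t\}f(Z_t^i,\omega_t)\big]=\mathbb E_0\sum_iu_{t,i}f(Z_t^i,\omega_t).\tag{8}$$

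The weights are fixed before $Z_t$ is drawn. Each is at most $N^{-1/2}$ and $\mathbb E_0\sum_iu_{t,i}\le1$, so $\mathbb E_0\sum_iu_{t,i}^2\le N^{-1/2}$.

There are at most $A(k+1)^K$ pairs $\omega$, and $\log(2A(k+1)^K)\le2KA$. For $f$ with values in $[0,A]$, Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E_0\max_\omega\Big|\sum_iu_{t,i}\big(f(Z_t^i,\omega)-\mathbb E_zf(z,\omega)\big)\Big|\le A\sqrt{KA}\,N^{-1/4}\le\xi:=\frac1{1000T^2}.\tag{9}$$

This applies to both functions in (7), since the divergence is at most $\log(2k)\le A$.

*If $p\le1/2$, the alternatives incur regret.* Since $\Delta_t\ge0$, we may discard the rounds after $\tau_i$. Apply (7)–(9) with $f=r$, and use $\mathbb E_0\sum_iu_{t,i}\ge1-p$. This gives

$$R_T\ge\rho T(g/2-\xi).\tag{10}$$

*If $p>1/2$, the agent explores under model $0$.* Put

$$n_0=\mathbb E_0\sum_t\mathbf 1\{A_t\in\mathbb Z_k\},\qquad\bar W_t=\frac1N\sum_iW_{t\wedge\tau_i,i}.$$

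Averaging over the feedback bit and using (9),

$$\mathbb E_0|\bar W_t-\bar W_{t-1}|=2\,\mathbb E_0\Big|\sum_iu_{t,i}\big(r(Z_t^i,\omega_t)-\nu(A_t)\big)\Big|\le2\xi.$$

Since $\bar W_0=1$ and $\sum_iu_{t,i}\le\bar W_{t-1}$, it follows that

$$\mathbb E_0\sum_{t,i}u_{t,i}\mathbf 1\{A_t\in\mathbb Z_k\}\le n_0+2T^2\xi.$$

The chain rule and (7)–(9) now give

$$\frac1N\sum_i\mathbb E_i\log W_{T\wedge\tau_i,i}\le\gamma(n_0+2T^2\xi)+T\xi\le\gamma n_0+1.$$

For a likelihood ratio $W$, we have $\mathbb E_i(-\log W)_+=\mathbb E_0[W(-\log W)_+]\le1/e$. The left side is therefore at least $p\lambda/2-1$. Thus

$$p>1/2\quad\Longrightarrow\quad\gamma n_0>\lambda/8.\tag{11}$$

*Choosing parameters.* For $A=2$, take $\beta=\min\{1,\sqrt{M\lambda/(8T)}\}$. Then $\gamma n_0\le\lambda/8$, so $p\le1/2$. Since $\beta\ge T^{-1/2}$, inequality (10) gives $R_T\ge\rho T\beta/8$.

For $A\ge3$, put $\Lambda=Mk/\log(ek)$ and $\delta=\min\{1,\sqrt{\Lambda\lambda/(\rho T)}\}\ge T^{-1/2}$. If $p\le1/2$, then (10) gives $R_T\ge\rho T\delta/40$. Under model $0$, each action in $\mathbb Z_k$ costs at least $1/10$. So if $p>1/2$, then (11) gives

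$$R_T\ge\frac{n_0}{20}\ge\frac{\Lambda\lambda}{160\delta}\ge\frac{\rho T\delta}{160}.$$

In either case,

$$R_T\ge\frac1{160}\min\big\{\rho T,\sqrt{\Lambda Th/2}\big\}.$$

Here $\Lambda=\Theta(Mn/\log n)$, because $k\in\{n-1,n\}$. If $h\ge\log(2KAT)$, then $h\le\lambda\le26h$ and $\rho\ge1/52$, which proves the first claim for all $A$. For fixed $h$, the term $\rho T$ grows as $T/\log T$, which proves the second. ∎

**Proof of Corollary 3.8.** Use exact planning, so that $\epsilon_t=0$, and note that $R_T\le T$. If $A\le L$, Theorem 3.5 matches the lower bound. Otherwise $n=L$. Case 2 then follows from Theorem 3.6 with $j=1$ and $\mu\le2$. Case 3 follows from the same theorem with $\mu\le(2e)^j$. ∎

### 6.5 Regret of Greedy Entropy Search

The next lemma shows that if the predictive law greatly undervalues a question, then that question is informative about the model.

**Lemma 6.1 (Stability of Information).** *Let $P,\bar P$ be laws of a finite-valued pair $(U,Y)$ with $Y\in\mathcal A$. For $\lambda\ge2$,*

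$$\mathbb I_P(U;Y)\le3\,\mathbb I_{\bar P}(U;Y)+(1+\lambda)\mathrm{KL}(P\|\bar P)+3Ae^{-\lambda}.$$

*Proof.* Assume that the divergence is finite. Put $\zeta=Ae^{-\lambda}$ and $v_y=\bar P(y)+e^{-\lambda}$. On the support of $\bar P$, let $f=\log(\bar P(y\mid u)/v_y)\le\lambda$. Since $\sum_yP(y)\log(P(y)/v_y)\ge-\zeta$,

$$\mathbb I_P\le\mathbb E_P\log\frac{P(y\mid u)}{v_y}+\zeta\le\mathrm{KL}(P\|\bar P)+\mathbb E_Pf+\zeta.$$

Apply the Donsker–Varadhan inequality to $f/\lambda$, and use $e^z\le1+z+z^2$ for $z\le1$:

$$\mathbb E_Pf\le\lambda\mathrm{KL}(P\|\bar P)+\mathbb E_{\bar P}f+\mathbb E_{\bar P}f^2/\lambda.$$

For all real $z$, we have $z^2\le(2+z_+)(z+e^{-z}-1)$. For $z\le0$ this is Taylor's bound. For $z\ge0$ it reduces to $(2+z)e^{-z}+z-2\ge0$, whose left side vanishes at zero and is nondecreasing.

Also $\mathbb E_{\bar P}f\le\mathbb I_{\bar P}$ and $\mathbb E_{\bar P}e^{-f}\le1+\zeta$. Hence $\mathbb E_{\bar P}f^2/\lambda\le2(\mathbb I_{\bar P}+\zeta)$. Substituting proves the lemma. ∎

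**Proof of Theorem 3.9.** Fix a round and write $\theta=\theta^*$. Let $o_k$ be the transcript after $k$ greedy questions, $i_k$ the next greedy question, and $o$ the final padded transcript. Put

$$G_k=\mathbb E\,\mathbb I_\theta(Y;X\mid o_k),\qquad J=\mathbb I(\theta;o,Y),\qquad\lambda=\log(4\kappa AT)\ge2.$$

Let $i^*=i^*(\theta,o_k)$ attain the maximum in (1).

Generate the padding by drawing an independent uniform $(B-d)$-subset $E$ of all questions, and replacing its already asked members uniformly. By symmetry, this gives the required distribution. The transcript $o$ determines every $o_k$, and $E$ is independent of $\theta$ given $(o,Y)$. Hence

$$J\ge\mathbb I(\theta;X_E,Y\mid o_k,E).$$

Given $(\theta,o_k)$, the set $E$ contains $i^*$ with probability $(B-d)/K$. Data processing therefore gives

$$\mathbb E\,\mathrm{KL}\big(P_\theta(X_{i^*},Y\mid o_k)\,\|\,\bar P(X_{i^*},Y\mid o_k)\big)\le\frac{KJ}{B-d}.$$

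The greedy choice and the chain rule give

$$\begin{aligned}\mathbb E\,\mathbb I_{\bar P}(Y;X_{i^*}\mid o_k)&\le\mathbb I(Y;X_{i_k}\mid o_k)\\&\le\mathbb I(\theta;X_{i_k}\mid o_k)+\mathbb I(Y;X_{i_k}\mid o_k,\theta)\\&\le J+G_k-G_{k+1}.\end{aligned}$$

Combining these two bounds with (1) and Lemma 6.1 yields

$$G_k\le3\kappa(G_k-G_{k+1})+b,\qquad b=CJ+1/T.$$

Equivalently, $G_{k+1}-b\le(1-\frac1{3\kappa})(G_k-b)$. Since $G_0\le\log A$,

$$G_d\le b+e^{-d/(3\kappa)}\log A\le CJ+2/T.$$

Padding cannot increase the expected gap, so $\epsilon_t\le C\,\mathbb EJ_t+2/T$.

Now apply Lemma 3.3 with $U=o$ and $W=(\theta,X)$. Since $\mathbb I(Y;\theta,X\mid o)\le J+G_d$ and $C\ge1$, the round's regret is at most $\eta+\sqrt{CJ+1/T}$. Therefore

$$R_T\le\eta T+\sqrt T+\Big(CT\sum_t\mathbb EJ_t\Big)^{1/2}.$$

If $A=2$ or labels are revealed, the feedback determines $Y_t$. Then $\sum_t\mathbb EJ_t\le H$, which proves the first two claims.

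Otherwise, let $\pi$ be the padded greedy rule, so that $J=\mathbb E_\theta\sum_{o,a}\pi(o)D(p_\theta\|\bar p)$. Every action is played with probability at least $\eta/A$. Keeping only correct outcomes, as in (6), gives $I_t\ge\eta J_t/A$. Hence $\sum_t\mathbb EJ_t\le AH/\eta$. Take $\eta=(CAH/T)^{1/3}$, or use $R_T\le T$ if this exceeds one. ∎

**Proof of Proposition 3.10.** Set

$$s=\lceil\log_2T\rceil+2,\quad\kappa=8s^2,\quad d=\lceil3\kappa\log(4T)\rceil,\quad B=d+1,\quad K=2B,\quad\beta=T^{-1/3}/4.$$

Let $X$ be uniform on $\{\pm1\}^K$. The label consists of a type and a sign. Independently of $X$, the type is *main* with probability $3/4$ and *side* otherwise.

A null model, with prior mass $1/2$, has independent fair signs. The remaining mass is uniform over models indexed by $s$-sets $S$. Under model $S$, the sign has conditional mean $\beta\prod_{i\in S}X_i$ for the main type, and $(\beta/s)\sum_{i\in S}X_i$ for the side type. Thus $H\le\log2+s\log K$.

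The gap is zero under the null model, and it is zero under model $S$ once all of $S$ has been asked. Otherwise it is at most $\beta^2$. By Pinsker's inequality on the side type, any unasked member of $S$ has information at least $\beta^2/(8s^2)$. So (1) holds.

Under the null model, each side action costs $1/4$. If their expected number there is at least $T^{2/3}$, then $R_T\ge T^{2/3}/8$. Assume that it is smaller.

A fixed transcript contains a uniform $S$ with probability at most $2^{-s}\le1/(4T)$. A round contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_S)$ only if it plays a side action or asks all of $S$. It then contributes at most $\beta^2$, by $\mathrm{kl}(u\|v)\le(u-v)^2/(v(1-v))$.

Averaged over $S$, the divergence is therefore at most $\beta^2(T^{2/3}+1/4)\le1/8$, and the total variation distance is at most $1/4$. So under $\mathbb P_S$, the average probability of ever asking all of $S$ in one round is at most $1/2$. Every round that misses part of $S$ costs at least $3\beta/8$ in expectation. Hence

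$$R_T\ge\frac12\cdot\frac T2\cdot\frac{3\beta}8\ge\frac{T^{2/3}}{50}.\qquad∎$$

## 7 Other Related Works

### 7.1 Experiment Design

Chen et al. [2015] analyze greedy information maximization for a known model, and Covert et al. [2023] learn the greedy policy from offline data. Theorem 3.9 concerns a model learned from the questions that the agent itself chooses. Its condition (1) and the resulting geometric contraction adapt the decision-tree analysis of Chi et al. [2022].

### 7.2 Contextual Bandits

We use the information-ratio method of Russo and Van Roy [2016], in the form of Neu et al. [2022], who obtain $\sqrt{2ATH}$ with full contexts. Inequality (4) is a weighted version of the usual decoupling step. Spread is the sum-of-maxima quantity of McMahan and Streeter [2009], applied to transcripts.

For one correct action and $N$ hypotheses, Erez et al. [2024] obtain the full-context rate $\widetilde\Theta(\min\{N+\sqrt T,\sqrt{AT\log N}\})$. Their lower bound already shows that one-hot outcomes do not remove the dependence on $A$, and our action $\star$ follows their use of a default label. Erez et al. [2026] study the corresponding sample complexity.

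### 7.3 Survey Bandits

Atan and van der Schaar [2016] study simultaneous and sequential costly observations, with tabular regret bounds that grow with the number of partial contexts. Zolghadr et al. [2013] show that exponential dependence on the number of features can be necessary even with full loss feedback. Odeh et al. [2026] treat a global acquisition budget with revealed labels.

The factor $K/B$, which is $M$ for $d=1$, appears in Kale [2014] and Shamir [2014]. Kale's lower bound also uses fresh random advice, as our initial queries do. Rahbar et al. [2023] plan feature acquisition under a posterior sample, and Foster et al. [2016] spend spare observations on random coordinates.

### 7.4 Combining Ideas

Sampled planning, random padding and information ratios are thus established tools. To our knowledge, three things are new here: the constant-factor minimax rates of Corollary 3.8, the argument that removes the dependence on $A$ by deleting answers, and the entropy-gap guarantee for greedy search under a learned predictive law.
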